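# The Effective Number of Connected Variables: Tight Complexity Bounds for Every Bilinear Coupling on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods in global optimization rely on the expectation that the effort depends on the few variables that are coupled nonconvexly. In this paper, the quantity that governs the effort is identified for the minimization over a box of an arbitrary convex function plus a given bilinear form. It is a product $V(A,\epsilon)$ of singular values of the matrix $A$ of the form, taken after an optimal diagonal scaling, and it can be computed by convex programming. For every $A$ and $\epsilon$, it is proved that $V(A,\epsilon/80)$ convex subproblems suffice for $\epsilon$-global optimality. Every algorithm that accesses the convex part through such subproblems needs at least $V(A,10^6\epsilon)/6-1$ of them in the worst case. Under a non-uniform gap exponential time hypothesis, the same quantity determines the running time for explicitly given quadratic programs with coupling $A$, up to a polynomial and a constant factor in $\epsilon$. For any number of bilinear constraints, the number of subproblems is determined by the worst Lagrangian combination of the constraints, up to a fourth power and a polylogarithmic factor in the feasibility tolerance.

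**Keywords:** Global Optimization, Bilinear Programming, Connected Variables, Oracle Complexity, Diagonal Scaling.

## 1 Introduction

Many nonconvex programs are convex apart from products between two sets of variables. Pooling and blending problems have this form, and bounded quadratic and polynomial programs acquire it when transformation variables are added. Such problems are usually solved through a sequence of convex subproblems, as in the branch and bound method of Al-Khayyal and Falk (1983) and the **GOP** algorithm of Floudas and Visweswaran (1990).

Floudas and Visweswaran proved finite $\epsilon$-convergence without bounding the number of iterations. After their Property 5, they suggested that the effort depends on the number of *connected* variables, those that interact with the other set in the Lagrange function, and not on the size of the problem. This raises a basic question. Given a particular coupling and a tolerance, how much work does global optimization require?

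Several sufficient conditions for tractability are known:

(i) low rank (Vavasis, 1992; Konno *et al*, 1997);

(ii) dense bounded coefficients (Frieze and Kannan, 1999);

(iii) few large eigenvalues after normalization by degrees (Arora *et al*, 2015; Oveis Gharan and Trevisan, 2015); and

(iv) low approximate rank (Alon *et al*, 2013).

Vavasis (1992) obtains the rate $\epsilon^{-d/2}$ for $d$ negative eigenvalues. Pirani (2026) obtains this rate for cutting planes in terms of a curvature dimension, and shows that it is sharp for uniform approximation. Such rates describe the limit of small $\epsilon$, and say little about a large matrix of full rank at a moderate tolerance. The classical lower bounds concern whole function classes (Nemirovski and Yudin, 1983) or specially constructed data (Pardalos and Vavasis, 1991; Matsui, 1996). They do not tell whether a *given* coupling that fails (i)–(iv) is hard.

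In this paper, the question is answered for every bilinear coupling on a box, in the worst case over the convex part of the problem. The number $Q(A,\epsilon)$ of convex subproblems required is shown to satisfy

$$\tfrac16 V(A,10^6\epsilon)-1\;\le\; Q(A,\epsilon)\;\le\; V(A,\epsilon/80).$$

The same explicit function appears on both sides, with the same exponent, and the constants do not depend on the dimension or the rank. A converse of the suggestion of Floudas and Visweswaran follows: a coupling that can be handled with $T$ subproblems is within $O(\epsilon)$ of one with $\log_2(6T+6)$ connected variables, after a linear transformation. A conditional lower bound on running time and a less sharp extension to joint bilinear constraints are also proved.

Results that hold for each structure separately are known for constraint graphs (Marx, 2010) and hereditary discrepancy (Matoušek *et al*, 2020). The scaling used here lies between the Grothendieck factorization (see Pisier, 2012) and the weights of Lewis (1978). The main estimate combines the truncation of Gaussian variables (see Alon and Naor, 2006) with a determinant inequality and a transport argument in the manner of Ball (1991) and Barthe (1998).

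Section 2 states the problem and section 3 gives a motivating example. Section 4 studies the scaling, section 5 develops the mathematical properties, and section 6 presents the algorithm. The main theorems are in section 7, their applications in section 8, and their geometry in section 9. Two longer proofs are given in Appendices A and B.

## 2 Problem Statement

The first problem is to find a point whose value is within $\epsilon$ of

$$\min_{x\in X,\ y\in Y}\; F(x,y)-x^TAy \tag{1}$$

under the following conditions.

*Conditions (C)*

(a) $X=[-1,1]^n$ and $Y=[-1,1]^m$.

(b) $F$ is proper, lower semicontinuous and jointly convex, with bounded domain. The value $+\infty$ is allowed.

Any finite bounds are brought to the form (a) by an affine change of each variable. Convex constraints, and variables that are not connected, are absorbed in $F$. The matrix $A$ is called the *coupling*. All problems are assumed feasible.

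### 2.1 Convex subproblems

An algorithm knows $A$ and $\epsilon$, and learns about $F$ through *convex subproblems*. It chooses a proper lower semicontinuous convex function $h$. It receives the minimizer of $F+h$ of least Euclidean norm, with the value and subdifferential of $F$ there, or a report of infeasibility. All other computation is free.

Evaluating $F$ at a point is such a subproblem. So are the primal problem of **GOP** and every node relaxation that retains $F$ and underestimates the bilinear term on a convex region.

**Definition:** $Q(A,\epsilon)$ is the least $T$ such that some adaptive randomized algorithm uses at most $T$ subproblems and, for every $F$, returns an $\epsilon$-optimal point with probability at least $2/3$.

An instance is *explicit* if $F(x,y)$ is the minimum, over auxiliary variables, of a rational convex quadratic function on a rational polytope. Problem (1) is then a linearly constrained quadratic program, and its running time can be studied without an oracle.

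### 2.2 Joint bilinear constraints

The second problem, again under *Conditions (C)*, is

$$\min_{x\in X,\ y\in Y,\ z}\; F(x,y,z)\qquad \text{subject to}\quad z_i=x^TA_iy,\quad i=1,\dots,r. \tag{2}$$

An *$\epsilon$-solution* is a point at which $F$ is at most the optimal value and each equation holds within $\epsilon$. The least number of subproblems needed to find one, defined as above, is denoted $Q^*(\epsilon)$. For multipliers $\lambda$, the coupling of the Lagrange function is $A_\lambda=\sum_i\lambda_iA_i$.

### 2.3 The effective number of connected variables

Zero rows and columns of $A$ belong to variables that are not connected, and are ignored throughout. A *scaling* is a pair of positive probability vectors $p,q$. Let $D_p,D_q$ be the corresponding diagonal matrices, and let $s_1\ge\dots\ge s_d>0$ be the nonzero singular values of

$$M=D_p^{-1/2}AD_q^{-1/2}.$$

For $\tau>0$, define

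$$V(A,\tau)=\inf_{p,q}\ \prod_{j=1}^d\max\{1,\ s_j/\tau\}^{1/2},\qquad V^*(\tau)=\sup_{\|\lambda\|_1\le1}V(A_\lambda,\tau), \tag{3}$$

with $V(0,\tau)=1$. The quantity $\log_2V(A,\tau)$ is called the *effective number of connected variables* at tolerance $\tau$.

## 3 Motivating Example

Fix $\tau\in(0,1)$. Let $A$ be block diagonal with two blocks of order $n$. The first is $\mathrm{diag}(1,2^{-2},\dots,n^{-2})$, and the second is a Hadamard matrix multiplied by $\tau n^{-3/2}/2$. All $2n$ variables $x_i$ are connected, and $A$ has full rank.

With uniform weights, the first block has singular values $2n/j^2$, so the product in (3) is $2^{\Omega(\sqrt n)}$. With weights proportional to absolute row sums, all $n$ singular values of that block are at least $\tau\sqrt n/2$, which is worse.

Now let $g=\lceil4/\tau\rceil\le n$ and $p=q$. Give weight $1/(2n)$ to each row of the second block. In the first block, give row $j$ weight $1/(4g)$ if $j\le g$ and weight $j^{-2}/\tau$ otherwise. The total is at most one, and increasing a weight cannot increase a singular value. Only the first $g$ singular values can exceed $\tau$, and they satisfy $s_j\le\tau g^2/j^2$. Hence

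$$V(A,\tau)\le g^g/g!\le e^{g},$$

independently of $n$. The standard counts can therefore overestimate the effort by an unbounded amount. It will be shown that, once the scaling is optimized, no further saving of this kind is possible.

## 4 Duality Theory

Fix a scaling and a singular value decomposition $M=\sum_js_ju_jv_j^T$. Introduce the transformation variables

$$\xi_j(x)=u_j^TD_p^{1/2}x,\qquad \zeta_j(y)=v_j^TD_q^{1/2}y,\qquad \mu=\frac{\xi+\zeta}2,\qquad \nu=\frac{\xi-\zeta}2 .$$

Write $|\cdot|$ for the Euclidean norm, $S=\mathrm{diag}(s_j)$ and $|\theta|_S^2=\theta^TS\theta$. On $X\times Y$,

$$|\xi|,\ |\zeta|,\ |\mu|\le1,\qquad x^TAy=\xi^TS\zeta=|\mu|_S^2-|\nu|_S^2. \tag{4}$$

**Property 1:** *The infimum defining $V(A,\tau)$ is attained. Its logarithm is the value of a convex program in $\alpha=\log p$ and $\beta=\log q$. For rational data, a scaling within a factor 2 of optimal can be found in polynomial time.*

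**Proof:** If the product in (3) equals $\Pi$, then

$$|A_{il}|/\sqrt{p_iq_l}\le s_1\le\tau\Pi^2 .$$

Every row and column has a nonzero entry. The weights are therefore bounded away from zero on each sublevel set, and the infimum is attained.

Since increasing a weight does not increase the product, the normalizations may be relaxed to the convex constraints $\sum e^{\alpha_i}\le1$ and $\sum e^{\beta_l}\le1$. Also,

$$2\log\Pi=\max_{0\le\ell\le d}\ \{\log(s_1\cdots s_\ell)-\ell\log\tau\}.$$

Here $s_1\cdots s_\ell$ is the operator norm of the $\ell$th compound of $M$. That compound is a fixed matrix, multiplied on both sides by exponentials of diagonal matrices that are linear in $(\alpha,\beta)$. The logarithm of such a norm is convex by the three lines theorem (compare Sezginer and Overton, 1990).

Comparison with uniform weights, together with the first display, confines an optimal $(\alpha,\beta)$ to a box whose side is polynomial in the input length. The objective is Lipschitz and can be evaluated to any precision, so the ellipsoid method applies (Grötschel *et al*, 1988). □

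**Property 2:** *There exist an optimal scaling, a singular value decomposition and numbers $w_j\in[0,1]$, with $w_j=1$ if $s_j>\tau$ and $w_j=0$ if $s_j<\tau$, such that, for $k=\sum_jw_j$,*

$$\sum_jw_j\,u_j(i)^2=k\,p_i\quad\forall i,\qquad\qquad \sum_jw_j\,v_j(l)^2=k\,q_l\quad\forall l. \tag{5}$$

*In particular, $V(A,\tau)^2=\prod_j(s_j/\tau)^{w_j}$.*

**Proof:** For even $N$, let

$$\Phi_N=\frac1N\sum_j\log\bigl(1+(s_j/\tau)^N\bigr)=\frac1N\log\det\bigl(I+(MM^T/\tau^2)^{N/2}\bigr).$$

This function is smooth, and $0\le\Phi_N-2\log\Pi\le d\log2/N$. It therefore has a minimizer, in a compact set of scalings that does not depend on $N$.

Put $w_j=(s_j/\tau)^N/(1+(s_j/\tau)^N)$. Then

$$d\Phi_N=\sum_j(w_j/s_j)\,u_j^T(dM)\,v_j,\qquad p_i\,\partial M/\partial p_i=-\tfrac12e_ie_i^TM.$$

Hence $p_i\,\partial\Phi_N/\partial p_i=-\frac12\sum_jw_ju_j(i)^2$. At a minimizer, the Lagrange condition makes this proportional to $p_i$. Summing over $i$ identifies the constant and gives the first part of (5). The second part follows in the same way. Finally, let $N\to\infty$ along a subsequence on which $p,q,u_j,v_j$ and $w_j$ converge. □

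**Illustration:** Let $A=\mathrm{diag}(a_j)$ with $a_j>0$ and $\sum a_j>\tau$. The optimal scaling is $p_j=q_j=\min\{1/k,\ a_j/\tau\}$, where $k$ is fixed by $\sum p_j=1$, and $w_j=kp_j$. All the small terms have $s_j=\tau$ exactly. Fractional values of $w_j$ are thus typical, and must be allowed for below.

## 5 Mathematical Properties

### 5.1 A single coupling

Assume $V=V(A,\tau)>1$ and fix the data of Property 2. Let

$$H=\{j:s_j>\tau\},\qquad E=\{j:w_j>0\}.$$

Then $H\subseteq E$ and $1\le|H|\le k$. Regard $\mathbb R^E$ as a coordinate subspace of $\mathbb R^d$. For $0<t\le1/2$, let $\gamma$ be the Gaussian measure on $\mathbb R^E$ with independent centered coordinates of variances $t^2w_j/k$.

Define $K_x$ as the set of $\theta\in\mathbb R^E$ with $|\theta|\le4t$ for which some $x\in X$ satisfies

$$\xi_j(x)=\theta_j\quad(j\in H),\qquad |\xi(x)-\theta|\le4t^3. \tag{6}$$

Define $K_y$ in the same way from $\zeta$ and $Y$, and let $K=K_x\cap K_y$. These sets are compact, convex and symmetric. Exact equality is needed on $H$ because the singular values there can be arbitrarily large compared with $\tau$.

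**Property 3:** $\ \gamma(K)\ge\frac14e^{-36kt^2}$.

**Proof:** For $\theta\in\mathbb R^E$, put

$$\ell_i=p_i^{-1/2}\sum_j\theta_ju_j(i),\qquad x_i=\tanh\ell_i,\qquad e(\theta)=\xi(x)-\theta .$$

Then $x\in X$. By (5), every $\ell_i$ is Gaussian under $\gamma$ with variance exactly $t^2$. Since $\xi(\ell)=\theta$ and $|\tanh s-s|\le|s|^3/3$,

$$\mathbb E|e|^2\le\sum_ip_i\,\mathbb E\ell_i^6/9=\tfrac53t^6 .$$

Let $b_i=(u_j(i))_{j\in H}$, so that $\sum_ib_ib_i^T=I$. We have $\mathbb E|\theta|^2=t^2$ and $\mathbb E\sum_i|b_i|^2\ell_i^2\le kt^2$. By Markov's inequality, the set

$$G=\Bigl\{\theta:\ |e|\le4t^3,\quad|\theta|\le3t,\quad\sum_i|b_i|^2\ell_i^2\le4kt^2\Bigr\}$$

has measure at least $1-\frac5{48}-\frac19-\frac14>\frac12$.

Let $\Psi(\theta)$ be obtained from $\theta$ by replacing $\theta_j$ with $\xi_j(x)$ for $j\in H$. Then $\Psi(G)\subseteq K_x$. With the other coordinates fixed, the map $\theta_H\mapsto\xi_H$ is the gradient of $\sum_ip_i\log\cosh\ell_i$. The Hessian of this function is the positive definite matrix

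$$J=\sum_i\mathrm{sech}^2(\ell_i)\,b_ib_i^T .$$

Hence $\Psi$ is injective, with Jacobian determinant $\det J$.

If $f$ is a unit eigenvector of $J$, its eigenvalue is the mean of the numbers $\mathrm{sech}^2\ell_i$ with weights $(b_i^Tf)^2$. Concavity of the logarithm, summed over an orthonormal eigenbasis, gives on $G$

$$\log\det J\ \ge\ \sum_i|b_i|^2\log\mathrm{sech}^2\ell_i\ \ge\ -\sum_i|b_i|^2\ell_i^2\ \ge\ -4kt^2 .$$

The coordinates in $H$ have variance $t^2/k$. For $\theta\in G$, the density of $\gamma$ at $\Psi(\theta)$ is therefore at least its density at $\theta$ times

$$\exp\Bigl(-\frac k{2t^2}\bigl(2|\theta||e|+|e|^2\bigr)\Bigr)\ge e^{-14kt^2}.$$

A change of variables gives $\gamma(K_x)\ge\frac12e^{-18kt^2}$. The same bound holds for $K_y$.

The Gaussian correlation inequality (Royen, 2014) states that $\gamma(K_1\cap K_2)\ge\gamma(K_1)\gamma(K_2)$ for a centered Gaussian measure and closed symmetric convex sets. It yields the result. □

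**Property 4:** *Let $t=1/10$ and $\rho^2=320\,\tau t^6$. Then $K$ contains at least $V/4$ points whose pairwise distances in $|\cdot|_S$ exceed $2\rho$.*

**Proof:** A centered Gaussian variable $g$ of variance $\sigma^2$ satisfies $\mathbb Ee^{-a(g-c)^2}\le(1+2a\sigma^2)^{-1/2}$ for all $a\ge0$ and all $c$. Hence, for any center $c$,

$$\gamma\{|\theta-c|_S\le2\rho\}\ \le\ e^k\,\mathbb E\exp\Bigl(-\frac{k|\theta-c|_S^2}{4\rho^2}\Bigr)\ \le\ e^k\prod_j\Bigl(1+\frac{w_js_j}{640\,\tau t^4}\Bigr)^{-1/2}.$$

For $w\in[0,1]$ and $a>0$, we have $1+wa\ge(1+a)^w\ge a^w$. By Property 2, the right hand side is at most $e^k(640t^4)^{k/2}/V$.

Take a maximal set of points of $K$ with the required separation. The balls of radius $2\rho$ around them cover $K$. By Property 3, their number is at least

$$\frac V4\,\bigl(e^{1.36}\sqrt{0.064}\,\bigr)^{-k}\ \ge\ \frac V4 .\qquad\square$$

**Remark:** No factor depending on $n$, $m$ or $d$ appears. The losses are exponential only in $k$, and they are recovered by changing the tolerance by a constant factor.

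### 5.2 Joint constraints

**Property 5:** *Let $N=V^*(\tau)$. Then $X\times Y$ can be covered by at most $N^4$ products of polytopes such that, for any two points $(x,y)$ and $(x',y')$ of the same product,*

$$|(x-x')^TA_i(y-y')|\le135\,\tau\,(1+\log_2N)^4,\qquad i=1,\dots,r. \tag{7}$$

*For rational data, if the exponent in $N^4$ and the factor 135 are replaced by larger absolute constants, such a cover can be listed in time polynomial in $N$ and the input length.*

**Proof:** See Appendix A.

**Remark:** The cover is built from a single Lagrange function, yet it nearly linearizes all $r$ constraints, and its size does not depend on $r$.

## 6 The Scaled Covering Algorithm

For $c\in\mathbb R^d$, define

$$h_c(x,y)=|\nu|_S^2-2c^TS\mu+|c|_S^2=-x^TAy+|\mu-c|_S^2. \tag{8}$$

The first expression shows that $h_c$ is convex, and the second that it overestimates the bilinear term. The algorithm tries enough centers $c$ to make one of these overestimates accurate. Covering of this kind is classical (Vavasis, 1992); the new element is the choice of coordinates.

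**STEP 0** – *Scaling:* Set $\tau=\epsilon/80$. Find an optimal scaling in (3) and a singular value decomposition of $M$.

**STEP 1** – *Centers:* Let $I_c=\{j:s_j>\epsilon/2\}$ and $\ell=|I_c|$. In $\mathbb R^{I_c}$, form the grid with spacings $\delta_j=(2\epsilon/(\ell s_j))^{1/2}$. List the grid points whose centered cells meet the unit ball, and extend them by zeros. If $\ell=0$, use only $c=0$.

**STEP 2** – *Primal problems:* For each center $c$, minimize $F+h_c$ over $X\times Y$.

**STEP 3** – *Selection:* Return the solution with the least objective value in (1).

**Property 6:** *There are at most $V(A,\epsilon/80)$ centers, and the point returned is $\epsilon$-optimal.*

**Proof:** A cell has diameter less than 2, so the listed cells lie in the ball of radius 3. The unit ball of $\mathbb R^\ell$ has volume at most $(2\pi e/\ell)^{\ell/2}$. Since $9\pi e<80$, the number of centers is at most

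$$\prod_{j\in I_c}(9\pi e\,s_j/\epsilon)^{1/2}\le V(A,\epsilon/80).$$

Let $\mu^*$ correspond to a global solution, and let $c$ be the center whose cell contains its projection. Then

$$|\mu^*-c|_S^2\le\sum_{j\in I_c}s_j\delta_j^2/4+\tfrac\epsilon2|\mu^*|^2\le\epsilon .$$

By (8), the solution of the subproblem for this $c$ is $\epsilon$-optimal. □

## 7 Complexity of ϵ-Global Optimization

**Theorem 1:** *(Number of convex subproblems)* Under *Conditions (C)*, for every real matrix $A$ and every $\epsilon>0$,

$$\tfrac16V(A,10^6\epsilon)-1\ \le\ Q(A,\epsilon)\ \le\ V(A,\epsilon/80).$$

The upper bound is attained by a deterministic, nonadaptive algorithm. The lower bound holds even if $F(x,y)=\varphi(x)+\psi(y)$, with $\varphi$ and $\psi$ finite, convex and continuously differentiable.

**Proof:** The upper bound is Property 6. For the lower bound, let $t=1/10$ and $\tau=10^6\epsilon$, so that $\tau t^6=\epsilon$ and $\rho^2=320\epsilon$. We may assume $V=V(A,\tau)>1$. Let $\theta^1,\dots,\theta^N$, with $N\ge V/4$, be the points of Property 4.

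Following the usual method of hiding a bump (Nemirovski and Yudin, 1983), define

$$F_0=\tfrac12|\xi|_S^2+\tfrac12|\zeta|_S^2,\qquad F_a=F_0-\chi\bigl(|\xi-\theta^a|_S\bigr),\qquad \chi(s)=\frac{\rho^2}8\Bigl(1-\frac{s^2}{\rho^2}\Bigr)_+^2 .$$

The function $s^2/2-\chi(s)$ is continuously differentiable and increasing for $s\ge0$. Its second derivative is $\frac32(1-s^2/\rho^2)$ for $s<\rho$ and 1 for $s>\rho$, so it is convex. Since $|\xi|_S^2-|\xi-\theta^a|_S^2$ is affine, every $F_a$ is convex.

The function $F_a$ equals $F_0$ outside the closed set $R_a=\{(x,y):|\xi(x)-\theta^a|_S\le\rho\}$. These sets are pairwise disjoint. Outside $R_a$, the objective of (1) for $F_a$ equals $\frac12|\xi-\zeta|_S^2\ge0$.

Now take $x$ and $y$ that satisfy (6) and its analogue for $\theta^a$. The errors vanish on $H$, and $s_j\le\tau$ off $H$. Hence

$$|\xi-\theta^a|_S^2\le16\epsilon,\qquad \tfrac12|\xi-\zeta|_S^2\le32\epsilon .$$

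The objective at this point is at most $32\epsilon-40\epsilon(1-\frac1{20})^2<-4\epsilon$. Every $\epsilon$-optimal point for $F_a$ therefore lies in $R_a$.

Suppose that a subproblem for $F_0$ returns a point outside $R_a$. The convex functions $F_0+h$ and $F_a+h$ agree near that point, so it also minimizes $F_a+h$. Their convex sets of minimizers agree near it, so it is again the minimizer of least norm. The whole answer is thus the same for $F_a$.

Run a deterministic algorithm with at most $T$ subproblems on $F_0$. The points it receives, together with its output, meet at most $T+1$ of the sets $R_a$. For every other $a$, the run on $F_a$ is identical, and it fails. Averaging over $a$ and over the random choices of a randomized algorithm gives $(T+1)/N\ge2/3$. □

An algorithm for explicit instances need not use convex subproblems at all. To cover such algorithms, the gap exponential time hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) is assumed in the following non-uniform form.

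*Hypothesis (G):* There are positive constants $c_0,\delta,D$ such that the following holds for all large $b$. Consider formulas on $b$ variables, with clauses of two or three literals and at most $D$ occurrences of each variable. Every Boolean circuit that distinguishes the satisfiable formulas from those in which every assignment violates at least $\delta b$ clauses has size at least $2^{c_0b}$.

**Theorem 2:** *(Running time)* There are constants $C,c>0$ with the following properties. Let $A$ and $\epsilon$ be rational, of total encoding length $L\ge2$.

(i) Every explicit instance of (1) can be solved within $\epsilon$ in time $V(A,\epsilon/C)$ times a polynomial in the input length.

(ii) If *Hypothesis (G)* holds, then every circuit that approximates within $\epsilon$ the optimal values of all explicit instances with coupling $A$ and length at most $L^C$ has size at least $V(A,C\epsilon)^c-L^C$.

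**Proof:** (i) Use the scaling of Property 1. The centers can be listed with polynomial delay by fixing one coordinate at a time, since every admissible partial choice extends by zeros. Each subproblem is a convex quadratic program, solvable in polynomial time (Kozlov *et al*, 1979). Computing the decomposition and the spacings to polynomially many digits costs only a constant factor in $\epsilon$.

(ii) See Appendix B. □

**Theorem 3:** *(Joint bilinear constraints)* Under *Conditions (C)*, for all matrices $A_1,\dots,A_r$:

(i) $Q^*(\epsilon)\ge\frac16V^*(10^6\epsilon)-1$ for every $\epsilon>0$.

(ii) $Q^*(\epsilon)\le V^*(\tau)^4$ whenever $\epsilon\ge270\,\tau\,(1+\log_2V^*(\tau))^4$.

**Proof:** (i) Fix $\lambda$ with $\|\lambda\|_1\le1$, and take the functions $F_0,F_a$ of Theorem 1 for $A_\lambda$. In (2), use the objectives $F_a(x,y)-\lambda^Tz$, with $z$ confined to a box that contains all values of the products. An $\epsilon$-solution of (2) is then $\epsilon$-optimal for (1) with coupling $A_\lambda$, so its $(x,y)$ part lies in $R_a$. The last two paragraphs of the proof of Theorem 1 apply to the disjoint closed sets $R_a\times\mathbb R^r$. Take the supremum over $\lambda$.

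(ii) In each nonempty product of Property 5, choose a point $(x',y')$ and form the affine functions

$$L_i(x,y)=x^TA_iy-(x-x')^TA_i(y-y').$$

Minimize $F$ over that product subject to $|z_i-L_i(x,y)|\le\epsilon/2$ for all $i$. By (7), a global solution of (2) is feasible in one of these subproblems. Again by (7), every feasible point of every subproblem satisfies the equations within $\epsilon$. The best point found is an $\epsilon$-solution. □

## 8 Applications

### 8.1 Few connected variables are necessary

**Corollary 1:** *If $Q(A,\epsilon)\le T$, there is a matrix $B$ of rank at most $\log_2(6T+6)$ such that $|x^T(A-B)y|\le4\cdot10^6\epsilon$ on $X\times Y$.*

**Proof:** For $\tau=10^6\epsilon$, Theorem 1 gives $V(A,\tau)\le6T+6$. At an optimal scaling, each $s_j>4\tau$ contributes a factor of at least 2 to (3). Keep these terms of $\xi^TS\zeta$. By (4), the remaining terms sum to at most $4\tau$ in absolute value. □

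The retained $\xi_j$ and $\zeta_j$ can be introduced as transformation variables through linear equations. They are then the only variables that occur in products.

### 8.2 Approximation schemes

**Corollary 2:** *Let $0<\epsilon\le1$.*

*(i) Assume Hypothesis (G), and fix any class of rational matrices. Its explicit instances can be solved within $\epsilon$ in polynomial time for each fixed $\epsilon$ if and only if, for each fixed $\epsilon$, $V(A,\epsilon)$ is polynomially bounded in the length of $A$. The equivalence also holds with both bounds polynomial in $1/\epsilon$ as well.*

*(ii) For any class of systems $A_1,\dots,A_r$, the number $Q^*(\epsilon)$ is polynomially bounded in $n+m+r$ and $1/\epsilon$ if and only if $V^*(\epsilon)$ is.*

**Proof:** Part (i) follows from Theorem 2, since a polynomial time algorithm yields circuits of polynomial size. In part (ii), necessity is Theorem 3(i). For sufficiency, a polynomial bound on $V^*$ implies

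$$\tau(1+\log_2V^*(\tau))^4=O\bigl(\sqrt{(n+m+r)\tau}\bigr)\qquad(\tau\le1).$$

Theorem 3(ii) then applies with $\tau$ a small constant multiple of $\epsilon^2/(n+m+r)$. □

### 8.3 Two cases with a closed form

If $\tau$ is below the least nonzero singular value of $A$, then $s_j>\tau$ for every $j$ and every scaling. Thus $V(A,\tau)$ is a constant multiple of $\tau^{-d/2}$, which recovers the classical rate.

Next, let $A$ be the adjacency matrix of a vertex-transitive graph, divided by the sum of its entries. By convexity and averaging over automorphisms, uniform weights are optimal. The $s_j$ are then the absolute values of the nonzero eigenvalues of the normalized adjacency matrix. Enumeration along the large eigenvalues is therefore optimal, in the sense of Theorem 1, for each such graph.

## 9 Geometrical Interpretation

Every scaling maps the two boxes into the unit ball. There the coupling is within $\epsilon$ of a convex function on each ellipsoid $|\mu-c|_S^2\le\epsilon$, and the product in (3) estimates how many such ellipsoids cover the ball.

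For a poor scaling, the images of the boxes are thin, and most of these ellipsoids are wasted. At the optimal scaling, equations (5) say that one Gaussian vector has the same variance in every original variable. The two images then nearly contain a common set of large Gaussian measure. That set holds about as many disjoint ellipsoids as the cover uses, after a constant change of tolerance, and a suitable convex function can place the global solution in any one of them.

## 10 Conclusions

For every bilinear coupling on a box, the worst-case number of convex subproblems needed for $\epsilon$-global optimality has been determined, up to absolute constants in the tolerance and in the count. A single convex scaling problem both predicts the effort and supplies an algorithm that attains it. Under *Hypothesis (G)*, an explicit description of the convex part does not change the answer by more than a polynomial and a constant factor in the tolerance.

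The constants have not been optimized, and a particular function $F$ may be far easier than the worst one. For joint constraints, a fourth power and a polylogarithmic factor in the tolerance separate the two bounds. Reducing this gap, and treating domains other than boxes, are left open.

## Appendix A

**Proof of Property 5:** The argument is a quantitative form of one used by Flanders (1962) for spaces of matrices of bounded rank. Maximal rank is replaced by maximal volume (compare Goreinov and Tyrtyshnikov, 2001). Rescale the matrices so that $6\tau=1$.

*(a) Configurations.* A *configuration* of size $\kappa\ge0$ consists of $\lambda$ with $\|\lambda\|_1\le1$ and matrices $\hat X,\hat Y$ with $\kappa$ columns in $X$ and $Y$ respectively. Its *value* is $\Delta=|\det B|$, where $B=\hat X^TA_\lambda\hat Y$. The empty determinant is 1. Let $\Gamma\ge1$ be the largest value, which is attained by compactness.

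For any scaling of $A_\lambda$, the columns of $D_p^{1/2}\hat X$ and $D_q^{1/2}\hat Y$ have norm at most 1, and so do their exterior products. Hence $\Delta\le s_1\cdots s_\kappa$, which gives

$$6^\kappa\Delta\le N^2. \tag{9}$$

A *neighbor* of a configuration has multipliers $(\lambda+se_i)/(1+|s|)$ with $|s|\le1/(\kappa+1)$. Its matrices are unchanged, or are obtained by replacing one column in one of them, by deleting a column from each, or by appending a column to each. Call a configuration *$\omega$-stable* if $\Delta\ge1$ and no neighbor has value above $\omega\Delta$. A maximizer is 1-stable. Fix an $\omega$-stable configuration. By (9), $\kappa\le\log_2N$.

*(b) The cover.* Put $f(x)=\hat Y^TA_\lambda^Tx$ and $g(y)=\hat X^TA_\lambda y$. Divide $\mathbb R^\kappa$ into cubes of side 2, and cover $X$ and $Y$ by the preimages of these cubes under $f$ and $g$.

By Cramer's rule and stability, $f(X)\subseteq B^T[-\omega,\omega]^\kappa$. The cubes that meet $f(X)$ therefore lie in the zonotope $B^T[-\omega,\omega]^\kappa+[-2,2]^\kappa$. Every minor of $B$ is at most $\Gamma$ in absolute value. The volume formula for a zonotope bounds the number of these cubes by

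$$\Gamma\sum_{j=0}^\kappa\binom\kappa j^2\omega^j2^{\kappa-j}\ \le\ \omega^\kappa(1+\sqrt2)^{2\kappa}\,\Gamma\ \le\ (6\omega)^\kappa\Gamma .$$

The same bound holds for $Y$. By (9), the number of products is at most $N^4$ for a maximizer, and $N^{O(1)}$ for any fixed $\omega$.

*(c) The error.* Let $\bar x\in X$ and $\bar y\in Y$ be half the differences of two points in one product. Let $A(s)=A_\lambda+sA_i$, and write

$$Z(s)=[\hat X,\bar x]^TA(s)[\hat Y,\bar y]=\begin{pmatrix}B&g\\ f^T&a\end{pmatrix},\qquad \det Z=a\det B-f^T\tilde Bg .$$

Here all blocks depend on $s$, and $\tilde B$ is the adjugate of $B$. At $s=0$, the entries of $f$ and $g$ are at most 1 in absolute value. The quantity to be bounded is $a'=\bar x^TA_i\bar y$.

Consider $\det Z$, $\det B$ and the entries of $\tilde B$, $\tilde Bg$ and $f^T\tilde B$. Each is a polynomial in $s$ of degree at most $\kappa+1$. For $|s|\le1/(\kappa+1)$, its absolute value is at most $(1+|s|)^{\kappa+1}$ times the value of a neighbor. It is thus bounded by $\omega\Delta$ at zero and by $e\omega\Delta$ on that interval. Bernstein's inequality bounds its derivative at zero by $e\omega(\kappa+1)^2\Delta$.

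At $s=0$, the formula for $\det Z$ gives $|a|\le\omega(1+\kappa^2)$. Differentiating it gives

$$a'\det B=(\det Z)'-a(\det B)'+(f^T\tilde B)'g+f^T(\tilde Bg)'-f^T\tilde B'g .$$

Hence

$$|a'|\le e\omega(\kappa+1)^2\bigl[1+\omega(1+\kappa^2)+2\kappa+\kappa^2\bigr]\le2e\omega^2(\kappa+1)^4 .$$

Passing to full differences and undoing the rescaling multiplies this bound by $24\tau$. For $\omega=1$, (7) follows because $48e<135$.

*(d) Construction.* Start from $\kappa=0$ and $\lambda=0$. Move to a neighbor whenever one of at least twice the value is found. There are at most $\log_2\Gamma$ moves.

By Markov's inequality for polynomials, trying $O((\kappa+1)^2)$ equally spaced values of $s$ loses only a constant factor. For given $s$ and $i$, deletions are checked directly, and the best replacement maximizes a linear function on a box. The best appended pair maximizes a bilinear form on $X\times Y$, which can be done within a constant factor in polynomial time (Alon and Naor, 2006). All columns may be taken to be sign vectors.

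The search therefore stops in polynomial time at an $\omega$-stable configuration, for an absolute constant $\omega$. The nonempty preimages in (b) are listed one coordinate at a time by linear programming. □

## Appendix B

The notation of section 5.1 is used, with a fixed $t\le10^{-4}$. For $a\in[0,1]^b$, let $\pi(a)=\sum_l\min\{a_l,1-a_l\}$.

**Lemma 1:** *If $V$ is sufficiently large, there are an integer $b$ with $\Omega(\log V)\le b\le d+\log_9V$, a random affine map $\theta:[0,1]^b\to\mathbb R^E$ and a random function $\phi$ with the following property. For each $a^*\in\{0,1\}^b$, with probability at least $\frac18e^{-\sqrt t\,b}$, both of these hold:*

*(a) $\theta(a^*)\in K$.*

*(b) $\phi$ is convex, and is quadratic or piecewise linear. It equals $|\theta(a)|_S^2$ at binary points, and*

$$\phi(a)-|\theta(a)|_S^2\ge\frac{\tau t^{5/2}}{4b}\,\pi(a)\qquad\forall a\in[0,1]^b .$$

**Proof:** For $j\in H$, let $b_j=\lfloor\log_{81}(s_j/\tau)\rfloor$. Then $k+\sum_jb_j\ge\log_9V$.

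*Case 1: $\sum_jb_j\ge k$.* Take $b=\sum_jb_j$, and index $a$ by pairs $(j,l)$ with $1\le l\le b_j$. Draw $\theta^0$ from $\gamma$, let $\sigma^2=t^{5/2}/k$, and put

$$\theta_j(a)=\theta_j^0+\sigma\sum_l9^{-l}a_{jl}\quad(j\in H),\qquad \theta_j(a)=\theta_j^0\quad(j\notin H).$$

The shift $\eta=\theta(a^*)-\theta^0$ is supported on $H$, and $k|\eta|^2/t^2\le\sqrt t\,k$. Since $K$ is symmetric, pairing $\theta$ with $-\theta$ in the Gaussian integral gives

$$\gamma(K-\eta)\ge e^{-k|\eta|^2/(2t^2)}\gamma(K).$$

Property 3 and $k\le b$ now give (a) with the stated probability.

The function $\phi$ is built as in Matsui (1996). In the expansion of $|\theta(a)|_S^2$, replace $a_{jl}^2$ by $a_{jl}$ and each mixed product $a_{jl}a_{jl'}$ by $\max\{0,a_{jl}+a_{jl'}-1\}$. These terms have positive coefficients, so $\phi$ is convex. It is exact at binary points.

Put $\pi_{jl}=\min\{a_{jl},1-a_{jl}\}$. Replacing a square gains at least $\pi_{jl}/2$, and replacing a mixed product with $l<l'$ loses at most $\pi_{jl}$. Therefore

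$$\phi-|\theta|_S^2\ \ge\ \sigma^2\sum_{j,l}s_j81^{-l}\Bigl(\frac12-2\sum_{i\ge1}9^{-i}\Bigr)\pi_{jl}\ \ge\ \frac{\sigma^2\tau}4\,\pi(a),$$

which gives (b) because $k\le b$.

*Case 2: $\sum_jb_j<k$.* Here $k>\frac12\log_9V$ is large. Take $b=\lfloor k/500\rfloor$. Let $Z$ have rows indexed by $E$, $b$ columns, and independent centered Gaussian entries of variance $w_j$ in row $j$. Put

$$\theta(a)=\frac t{\sqrt{kb}}\,Z(2a-\mathbf 1),\qquad \phi(a)=|\theta(a)|_S^2+\frac{2\tau t^2}b\sum_la_l(1-a_l).$$

Then $\theta(a^*)$ has law $\gamma$. The equality and the inequality in (b) are immediate. Since $s_j\ge\tau$ on $E$, the function $\phi$ is convex whenever $\|Z^TZ-kI\|\le k/2$.

For a fixed unit vector $v$, the variable $|Zv|^2$ is a sum of squared standard Gaussians with weights $w_j\le1$. By Lemma 1 of Laurent and Massart (2000), it deviates from $k$ by more than $2\sqrt{ku}+2u$ with probability at most $2e^{-u}$. Take $u=k/100$, so that this deviation is less than $k/4$.

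The unit sphere has a $1/4$-net of at most $9^b$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. The norm bound thus fails with probability at most $2e^{-k/200}$. For large $k$, (a) and (b) hold together with probability at least

$$\tfrac14e^{-36kt^2}-2e^{-k/200}\ \ge\ \tfrac18e^{-\sqrt t\,b}.\qquad\square$$

**Proof of Theorem 2(ii):** Fix $t\le10^{-4}$ with $\sqrt t\le c_0/4$ and $41\sqrt t\le\delta/(4D)$. Set $\tau=\epsilon/t^3$ and $V=V(A,\tau)$. The claim is trivial when $V$ is bounded, so assume that Lemma 1 applies. Note that $b$ is polynomially bounded in $L$.

Make $R=\lceil8b\,e^{\sqrt t\,b}\rceil$ independent draws of $(\theta,\phi)$. For a given $a^*$, all of them fail with probability at most $e^{-b}$. Since $2^be^{-b}<1$, some list of draws contains a successful one for every $a^*$. Fix such a list, and retain only the draws that succeed for some $a^*$. In Case 2, success is taken to include the norm bound on $Z^TZ$.

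Given a formula, let $P\subseteq[0,1]^b$ be the polytope on which the literals of each clause sum to at least 1. It contains the center of the cube. For each retained draw, consider the instance of (1) with

$$F(x,y)=\min_{a\in P}\ \Bigl\{\phi(a)+\frac1\epsilon\,|S(\theta(a)-\mu)|^2\Bigr\}.$$

This is a convex quadratic program, with at most $b^2$ further bounded variables for the maxima in Case 1. Put $e=\theta(a)-\mu$. By (4), the objective in $(x,y,a)$ equals

$$\bigl(\phi(a)-|\theta(a)|_S^2\bigr)+2\mu^TSe+\frac1\epsilon|Se|^2+|e|_S^2+|\nu|_S^2. \tag{10}$$

Suppose that $a^*$ satisfies the formula. Take a draw that succeeds for $a^*$, and take $x,y$ from (6) and its analogue. Then $e$ and $\nu$ vanish on $H$ and have norm at most $4t^3$, so $|Se|\le4\epsilon$. The value of (10) is at most

$$8\epsilon+16\epsilon+32t^3\epsilon\le25\epsilon .$$

Suppose instead that every assignment violates at least $\delta b$ clauses. Round any $a\in P$ to a nearest binary point. In a violated clause, the distances $\min\{a_l,1-a_l\}$ sum to at least 1. Hence $\pi(a)\ge\delta b/D$. Also, $2\mu^TSe+|Se|^2/\epsilon\ge-\epsilon$. For every retained draw, (10) is therefore at least

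$$\frac{\delta\tau t^{5/2}}{4D}-\epsilon\ \ge\ 40\epsilon .$$

The retained maps $\theta$ have bounded coefficients, and $s_j\le\tau V^2$. All data are thus at most $2^{\mathrm{poly}(L)}$ in magnitude. Write the convex quadratic as an affine function plus squares of affine functions, and round their coefficients to polynomially many digits. This preserves convexity and changes the optimal value by at most $\epsilon$. The resulting instances are explicit, have length polynomial in $L$, and depend on the formula only through the inequalities of $P$.

Approximations within $\epsilon$ to the values of these instances still distinguish the two kinds of formulas. If one circuit of size $\Sigma$ computes such approximations, *Hypothesis (G)* gives

$$R\,\bigl(\Sigma+\mathrm{poly}(L)\bigr)\ge2^{c_0b}.$$

For large $b$, we have $R\le2^{c_0b/2}$. Hence $\Sigma+\mathrm{poly}(L)\ge2^{c_0b/2}\ge V^c$ for a constant $c>0$. Since $V(A,\cdot)$ is nonincreasing, the claim follows for any sufficiently large $C\ge t^{-3}$. □
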